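# PIVOTING AND STABLE ALGORITHMS CANNOT FIND THE BEST BASIS IN RANDOM SUBSPACE DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given $N$ unit vectors in a $d$-dimensional subspace, we consider the problem of selecting $d$ of them whose smallest singular value is as large as possible. The optimal value is the quantity on which the Elhamifar–Vidal condition for clustering disjoint subspaces depends. For random data with $d^2\le N\le e^{o(d)}$, it has order $\sqrt{(\log N)/d}$. We prove that every *pivoting* rule, even with unlimited computation, achieves only $O((\log N)/d)$, the square of the optimum. We prove the same bound for algorithms that see all the data but are *stable* under noise, a class that includes constant-degree polynomials followed by a small exhaustive search. A one-pass rule belonging to both classes attains this order, so both bounds are tight.

***Index Terms***— Subspace clustering, column subset selection, smallest singular value, pivoting, algorithmic stability.

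## 1. INTRODUCTION

Sparse subspace clustering (SSC) segments points in a union of subspaces by expressing each point through the others with coefficients of least $\ell_1$ norm. Elhamifar and Vidal [1, 2] proved that, for unit-norm data on disjoint subspaces, these coefficients use only the correct subspace whenever

$$\max_{\breve Y_i}\ \sigma_{d_i}(\breve Y_i)>\sqrt{d_i}\,\max_{j\ne i}\cos(\theta_{ij})\quad\text{for all } i. \tag{1}$$

Here $d_i$ is the dimension of the $i$-th subspace, $\breve Y_i$ ranges over the matrices formed by $d_i$ of its data points, and $\theta_{ij}$ is the smallest principal angle between two subspaces. One well-conditioned submatrix per subspace is therefore an easily checked certificate of recovery. Can such a certificate be found, at least when the points are random and the segmentation is known?

Finding the best submatrix is NP-hard in the worst case [3], but this says nothing about typical data. For a $d\times N$ matrix $Y$, rank-revealing and subset selection algorithms guarantee a smallest singular value of order $\sigma_d(Y)/\sqrt{dN}$ [4, 5], which is $1/d$ for random unit vectors. A conjecture of [6], proved for $d=2$ in [7], asserts that $\sigma_d(Y)/\sqrt N$ is always possible. For random matrices, [8] shows that submatrices of bounded condition number appear when $N$ is exponential in $d$, and [9] studies the worst square submatrix. Algorithmic barriers have been studied for related random problems, such as large-average submatrices [10] and matrix discrepancy [11]. We know of no such barrier for the maximum in (1).

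We determine, up to constant factors, the best value that two broad classes of algorithms can reach. It falls short of the optimum by a factor of order $\sqrt{d/\log N}$. For pivoting algorithms, the proof follows the minors of the Gram–Schmidt coefficient matrix. For stable algorithms, we use the strategy of [12, 13], which compares outputs on correlated inputs. The new ingredient there is a bound on how quickly Gaussian noise destroys a gap at the bottom of the singular spectrum.

## 2. PROBLEM STATEMENT

We work in one subspace and identify it with $\mathbb R^d$. Let $G=[g_1,\dots,g_N]$ have independent standard Gaussian entries, and let $Y$ have columns $y_j=g_j/\|g_j\|$. For a set $B$ of $d$ indices, write

$$\sigma(B)\triangleq\sigma_d(Y_B),\qquad \sigma^*\triangleq\max_B\sigma(B),\qquad L\triangleq\log N.$$

Throughout, $2d\le N\le e^{d/4}$, and $c,C$ denote positive absolute constants. By the Chernoff bounds for $\chi^2_d$, with probability at least $1-2e^{-d/20}$,

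$$\sqrt d/2\le\|g_j\|\le2\sqrt d\quad\text{for all } j. \tag{2}$$

An algorithm is a measurable rule that returns a set $\widehat B$ of $d$ indices. It may use an independent random seed, and its running time is unrestricted. We consider two classes.

**Definition 1** *A* pivoting algorithm *chooses distinct indices $p_1,\dots,p_d$ in order. The index $p_{k+1}$ is a function of the seed and of the inner products $y_{p_i}^\top y_j$, for $i\le k$ and $j\le N$.*

Examples are QR with column pivoting, randomly pivoted Cholesky [14], and greedy maximization of any function of the singular values of the selected columns.

Online algorithms, which see each point in turn and accept or reject it irrevocably, are also covered. A pivoting algorithm can simulate one by showing it artificial unit vectors that have the true inner products with the accepted points and uniformly random residual directions. The artificial stream has the correct law, and the two selections have the same Gram matrix.

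**Definition 2** *Let $G^t=e^{-t}G+\sqrt{1-e^{-2t}}\,G'$, where $G'$ is an independent copy of $G$. The* sensitivity *of an algorithm with access to all of $G$ is*
$$\Delta(t)\triangleq\mathbb E\,|\widehat B(G^t)\setminus\widehat B(G)|,$$
*where both runs use the same seed. The algorithm is* $(K,\ell)$-stable *if $\Delta(t)\le Ktd+\ell$ for all $t\ge 0$.*

For example, let $F:\mathbb R^{d\times N}\to\mathbb R^N$ be a polynomial of degree $K$ with $\mathbb E\|F(G)\|^2\le d$. Its Hermite expansion gives $\mathbb E\|F(G)-F(G^t)\|^2\le2Ktd$. Any algorithm with $\mathbb E\|\mathbf 1_{\widehat B}-F(G)\|^2\le\ell$ is then $(3K,3\ell)$-stable, however the rounding is done.

The following rule will turn out to be optimal in both classes.

---
**Algorithm 1 : Threshold Selection**

**Input:** Points $g_1,\dots,g_N$, and $m=\lfloor L/18\rfloor$.

1: Accept the first $d-m$ points.

2: Scan the others, accepting $g_j$ if its distance from the span of the accepted points is at least $4\sqrt m$. Stop when $d$ points have been accepted.

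3: If the points run out, complete the selection arbitrarily.

**Output:** The set $\widehat B$ of accepted indices.

---

This is a pivoting algorithm, since the lengths $\|g_j\|$ are independent of $Y$ and can be placed in the seed. It is also $(0,L)$-stable, since all but $m$ of its indices are fixed.

## 3. PIVOTING ALGORITHMS

In this section, we fix a pivoting algorithm and run the Gram–Schmidt process alongside it. Suppose that $k$ pivots have been chosen and $n=d-k$ remain. For an unchosen $j$, let $r_j$ be the component of $y_j$ orthogonal to the pivots. We have $r_j=Ya_j$, where $a_j\in\mathbb R^N$ starts as the $j$-th coordinate vector and each new pivot $p$ causes the update

$$a_j\leftarrow a_j-\xi_ja_p,\qquad \xi_j=r_j^\top r_p/\|r_p\|^2. \tag{3}$$

Let $J$ be the set of the $n$ indices chosen later. Each $a_j$ with $j\in J$ is supported in $\widehat B$, so

$$\sigma(\widehat B)^2\le\frac{\sum_{j\in J}\|r_j\|^2}{\sum_{j\in J}\|a_j\|^2}. \tag{4}$$

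We will show that the numerator is $O(n^2/d)$ and that the denominator stays above a constant multiple of $d$ until $n$ is of order $L$.

### 3.1. Upper bound on the residuals

Let $\mathcal F_k$ be generated by the seed, the first $k$ pivot vectors, and their inner products with all the points. The vectors $a_j$ and the lengths $\|r_j\|$ are $\mathcal F_k$-measurable.

Given $\mathcal F_k$, the directions $r_j/\|r_j\|$ are independent and uniform in the orthogonal complement of the pivots. This follows by induction. The next index $p$ is $\mathcal F_k$-measurable, and revealing $r_p$ together with each $r_j^\top r_p$ leaves the remaining directions independent and uniform.

In particular, while $j$ is unchosen, $\|r_j\|^2$ is multiplied at each step by a variable with conditional law $\mathrm{Beta}(\frac{n-1}2,\frac12)$. Continue this product with independent factors after $j$ is chosen. It then has the law of the squared projection of a uniform unit vector onto a fixed subspace. The standard tail bound for that law [15, Lemma 2.2] gives, for $0<x\le1$,

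$$\mathbb P\Big(j\text{ is unchosen after $k$ steps and }\Big|\tfrac dn\|r_j\|^2-1\Big|>x\Big)\le2e^{-nx^2/12}. \tag{5}$$

### 3.2. Lower bound on the coefficients

The denominator of (4) is the trace of $S=\sum_{j\in J}a_ja_j^\top$. To obtain a bound that holds for all choices of pivots at once, we use a quantity involving many directions. Let $e_q(S)$ be the sum of the $q\times q$ principal minors of $S$, and put

$$T_q(S)\triangleq\big(q!\,e_q(S)\big)^{1/q}.$$

By Newton's inequalities, $q!\,e_q(S)$ is log-concave in $q$. Hence $T_q(S)$ is nonincreasing in $q$, and $T_1(S)=\operatorname{tr}S$.

**Lemma 1** *Let $q>0$ and $\zeta\sim\mathcal N(0,\Sigma)$, where $\operatorname{tr}\Sigma\ge1+2(q+1)\|\Sigma\|$. For every vector $v$ and scalar $\alpha$, not both zero,*
$$\mathbb E\|v-\alpha\zeta\|^{-2q}\le(\|v\|^2+\alpha^2)^{-q}.$$

*Proof.* Assume $\alpha\ne0$. Let $v_t$ be a Brownian motion started at $v$ with covariance $t\Sigma$, and put $\Phi_t=\|v_t\|^2+\alpha^2-t$ for $t<\alpha^2$. By Itô's formula, the drift of $\Phi_t^{-q}$ is
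$$q\,\Phi_t^{-q-1}\Big(1-\operatorname{tr}\Sigma+2(q+1)\frac{v_t^\top\Sigma v_t}{\Phi_t}\Big)\le0.$$
Thus $\Phi_t^{-q}$ is a nonnegative supermartingale. Let $t\uparrow\alpha^2$ and apply Fatou's lemma. ∎

Set $C_0=480^3$. For an integer $m$ with $C_0L\le m\le d$, define

$$q=\lceil m^{2/3}L^{1/3}\rceil,\qquad \delta=240\,q/m\le(C_0L/m)^{1/3}\le1. \tag{6}$$

A *stage* consists of $\lfloor m/2\rfloor$ consecutive pivots, starting when $m$ remain. It is *regular* if, before each of these pivots, all unchosen points satisfy $|\frac dn\|r_j\|^2-1|\le\delta/100$.

**Lemma 2** *Condition on $\mathcal F_{d-m}$ and fix distinct unchosen indices $j_1,\dots,j_m$. Run a stage with pivots $j_1,\dots,j_{\lfloor m/2\rfloor}$. Let $S=\sum_{l\le m}a_{j_l}a_{j_l}^\top$ before the stage and $S'=\sum_{l>\lfloor m/2\rfloor}a_{j_l}a_{j_l}^\top$ after it. Then*
$$\mathbb P\big(\text{the stage is regular and }T_q(S')<e^{-2\delta}T_q(S)\big)\le4^mN^{-240m}.$$

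*Proof.* Fix a set $I$ of $q$ coordinates with $\det S_{II}>0$, and introduce the weights $\omega_l=1+\delta l/m$. Just before pivot $j_i$, there are $n=m-i+1>m/2$ indices left. Let $X$ be the $q\times n$ matrix with columns $\sqrt{\omega_l}\,(a_{j_l})_I$ for $l\ge i$, and write $X=[x,\ X_2]$. By (3), the pivot replaces $X$ with
$$X'=X_2-x\zeta^\top,\qquad \zeta_l=\sqrt{\omega_l/\omega_i}\ \xi_{j_l}\quad(l>i).$$

Rotate the rows so that $x=(\alpha,0,\dots,0)^\top$. Only the first row now changes. Let $v^\top$ be the first row of $X_2$, and let $\Pi$ project onto the orthogonal complement of its other rows. Then

$$\frac{\det X'X'^\top}{\det XX^\top}=\frac{\|\Pi v-\alpha\Pi\zeta\|^2}{\|\Pi v\|^2+\alpha^2}. \tag{7}$$

Given the past, $\xi_{j_l}=u_l\|r_{j_l}\|/\|r_{j_i}\|$, where the $u_l$ are independent and each is distributed as a coordinate of a uniform unit vector in $\mathbb R^n$. Their common density satisfies
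$$\frac{\Gamma(n/2)}{\sqrt\pi\,\Gamma((n-1)/2)}(1-u^2)_+^{(n-3)/2}\le\sqrt{\frac{n-1}{2\pi}}\,e^{-(n-3)u^2/2}.$$
Since $(\frac{n-1}{n-3})^{(n-1)/2}\le4$, the density of $\zeta$ is at most four times that of $\mathcal N(0,Q)$, where $Q$ is diagonal and
$$Q_{ll}=\frac{\omega_l\,\|r_{j_l}\|^2}{(n-3)\,\omega_i\,\|r_{j_i}\|^2}.$$

Suppose that the regularity condition holds before this pivot. The average of $\omega_l/\omega_i$ over $l>i$ is at least $1+\delta/8$. Therefore
$$\|Q\|\le6/m,\qquad \operatorname{tr}Q\ge(1-\delta/50)(1+\delta/8)\ge1+\delta/10=1+24q/m.$$
As $\Pi$ has corank $q-1$, the matrix $\Sigma=\Pi Q\Pi$ satisfies
$$\operatorname{tr}\Sigma\ge1+(18q+6)/m\ge1+2(q+1)\|\Sigma\|.$$
By Lemma 1, the ratio (7) raised to the power $-q$ has conditional expectation at most $4$. In particular, the determinant stays positive almost surely.

Apply this bound successively to all pivots in the stage. Removing the weights changes the overall ratio of determinants by a factor of at most $(1+\delta)^q$, so
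$$\mathbb E\Big[\Big(\frac{\det S'_{II}}{\det S_{II}}\Big)^{-q};\ \text{regular}\Big]\le4^me^{\delta q^2}.$$
The ratio $e_q(S')/e_q(S)$ is at least the average of the ratios $\det S'_{II}/\det S_{II}$ with the fixed weights $\det S_{II}/e_q(S)$. By convexity of $z\mapsto z^{-q}$, it obeys the same bound. Markov's inequality now bounds the required probability by $4^me^{-\delta q^2}$. Finally, $\delta q^2\ge240\,mL$. ∎

### 3.3. The limit of pivoting

The two estimates together give our first main result.

**Theorem 1** *For every pivoting algorithm, with probability at least $1-1/N$,*
$$\sigma(\widehat B)\le C\,\frac{\log N}{d}.$$
*If the last $\ell$ indices are instead chosen with full knowledge of $Y$, the bound $C(\ell+\log N)/d$ holds with the same probability.*

*Proof.* Let $m_*=\max(C_0L,2\ell)$. Since $\sigma(\widehat B)\le1$, we may assume $d\ge m_*$. Put $m_0=d$ and $m_{s+1}=\lceil m_s/2\rceil$, and stop at the first value $n$ below $m_*$. Then $n\ge m_*/2\ge\ell$, so all the stages consist of pivots as in Definition 1. Let $q_s,\delta_s$ be given by (6) with $m=m_s$.

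By (5), a given point violates regularity at a given step with probability at most $2N^{-100}$. The same bound holds for the event that it is unchosen and has $\|r_j\|^2>2n/d$ after the last stage. We take a union bound over points and steps.

At the start of stage $s$, apply Lemma 2 to all of the at most $N^{m_s}$ ordered tuples of unchosen indices. One of these tuples is the actual continuation of the algorithm. Hence, outside an event of total probability less than $1/N$, stage $s$ multiplies $T_{q_s}$ by at least $e^{-2\delta_s}$, for every $s$.

Initially $S$ is a projection of rank $d$, so $T_{q_0}(S)\ge d-q_0\ge d/2$. Passing from $q_s$ to $q_{s+1}\le q_s$ cannot decrease $T_q$. Moreover, $m_{s+1}\le\frac23m_s$ and (6) give $\sum_s\delta_s\le8$. After the last stage we therefore have $\operatorname{tr}S\ge e^{-16}d/2$. Substituting in (4),
$$\sigma(\widehat B)^2\le\frac{2n^2/d}{e^{-16}d/2}\le\frac{4e^{16}m_*^2}{d^2}.\qquad∎$$

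Informally, each choice supplies only $\log N$ bits of control. Until about $\log N$ choices remain, this can reduce the coefficients in (4) by no more than a constant factor in total.

## 4. STABLE ALGORITHMS

We now let the algorithm see the entire matrix. We will show that any function supported near the well-conditioned matrices has a large gradient. It follows that a little noise moves almost all mass away from them, and a successful algorithm must respond by changing many indices.

In Sections 4.1 and 4.2, $A$ is a $d\times d$ standard Gaussian matrix, norms of functions are taken in $L^2$ of its law, and $P_tf(A)=\mathbb E[f(A^t)\mid A]$ is the Ornstein–Uhlenbeck semigroup. Fix $80\le M\le d$ and define
$$s=\frac M{\sqrt d},\qquad \Omega=\{A:\sigma_d(A)\ge s\},\qquad \varrho^2=\frac{Ms^2}{3840},\qquad \Lambda=\frac{Md}{1280}.$$
Let $h(A)$ be the Frobenius distance from $A$ to $\Omega$.

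### 4.1. Lower bound on the gradient

We claim that every $u$ in the Gaussian Sobolev space $H^1$ that vanishes on $\{h>2\varrho\}$ satisfies

$$\|\nabla u\|^2\ge\Lambda\|u\|^2. \tag{8}$$

For a smooth bounded vector field $V$, write $\mathcal DV=\operatorname{div}V-\langle A,V\rangle$. When $\mathcal DV$ is bounded, integration by parts gives $\mathbb E\,u^2\mathcal DV=-2\,\mathbb E\,u\langle\nabla u,V\rangle$. For every $\kappa>0$, it follows that

$$\|\nabla u\|^2\ge\mathbb E\,u^2\big(\kappa\,\mathcal DV-\kappa^2\|V\|_F^2\big). \tag{9}$$

For $\eta>0$, let $V_\eta=A(A^\top A+\eta I)^{-1}$ and $z_\eta=\operatorname{tr}(A^\top A+\eta I)^{-1}$. We have $\langle A,V_\eta\rangle=d-\eta z_\eta$. Differentiating the inverse gives $\operatorname{div}V_\eta=dz_\eta-(d-\eta z_\eta)z_\eta-\|V_\eta\|_F^2$. Thus
$$\mathcal DV_\eta=\eta z_\eta^2+\eta z_\eta-d-\|V_\eta\|_F^2.$$

Take $V=V_a-2V_b$ with $a=s^2$ and $b=s^2/240$. The two fields have the same singular vectors, and $V_b$ has the larger singular values. Hence
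$$\mathcal DV\ge d+az_a^2-2b(z_b^2+z_b),\qquad \|V\|_F^2\le4\|V_b\|_F^2\le4z_b.$$

Suppose $h(A)\le2\varrho$. The vector of singular values is 1-Lipschitz in the Frobenius norm, so at most $16\varrho^2/s^2=M/240$ singular values of $A$ lie below $s/2$. These contribute at most $\sqrt d/s$ to $z_b$, and the others contribute at most $5z_a$. With $\gamma=\sqrt d/s+z_a$, we obtain
$$z_b\le5\gamma,\qquad \gamma\ge d/M\ge1,\qquad a\gamma\ge M.$$
Consequently,
$$\mathcal DV\ge\frac{a\gamma^2}2-\frac a{120}(25\gamma^2+5\gamma)\ge\frac{a\gamma^2}4,\qquad \|V\|_F^2\le20\gamma.$$
For $\kappa=M/160$, the bracket in (9) is at least $\kappa\gamma(M/4-M/8)\ge\Lambda$. This proves (8).

### 4.2. Upper bound on the effect of noise

Next we show that, for all $f\in L^2$ and $t>0$,

$$\|\mathbf 1_\Omega P_tf\|^2\le\big(e^{-\Lambda t/2}+2e^{-cM^2}\big)\|f\|^2. \tag{10}$$

We use the exponential weight method of Agmon and Davies, see [16]. Put
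$$\nu=\sqrt{\Lambda/8},\qquad w=e^{\nu(\varrho-h)_+},\qquad f_t=P_tf,\qquad u_t=wf_t.$$
Let $\chi=\min\{1,(2-h/\varrho)_+\}$. On $\{h\le\varrho\}$ we have $\chi=1$, and elsewhere $u_t=f_t$. Applying (8) to $\chi u_t$ therefore gives
$$\Lambda\big(\|u_t\|^2-\|f\|^2\big)\le\Lambda\|\chi u_t\|^2\le2\|\nabla u_t\|^2+2\varrho^{-2}\|u_t\|^2.$$
The assumption $M\ge80$ ensures that $\varrho^{-2}\le\Lambda/8$. Since $|\nabla w|\le\nu w$, we get
$$\frac{d}{dt}\|u_t\|^2=-2\|\nabla u_t\|^2+2\|f_t\nabla w\|^2\le-\frac\Lambda2\|u_t\|^2+\Lambda\|f\|^2.$$
Integrating yields $\|u_t\|^2\le(e^{2\nu\varrho-\Lambda t/2}+2)\|f\|^2$. On $\Omega$ the weight equals $e^{\nu\varrho}$, and $\nu\varrho$ is a constant multiple of $M^2$. This proves (10).

### 4.3. The limit of stable algorithms

The bound (10) is small enough to be summed over a large neighborhood of the output. This gives our second main result.

**Theorem 2** *For every algorithm and every $M>0$,*

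$$\mathbb P\Big(\sigma(\widehat B)\ge\frac Md\Big)\le\frac{C\,\Delta(M/d)\log N}{M^2}+Ce^{-cM^2}+2e^{-d/20}. \tag{11}$$

*In particular, if the algorithm is $(K,\ell)$-stable with $K\ge1$, then for every $x\ge1$, with probability at least $1-C/x-2e^{-d/20}$,*
$$\sigma(\widehat B)\le x\,\frac{K\log N+\sqrt{\ell\log N}}{d}.$$

*Proof.* We may assume $160\le M\le d$, since (11) is otherwise immediate. Set $t=M/d$, and define $\Omega$ as above with $M/2$ in place of $M$. On the event (2), the inequality $\sigma(B)\ge M/d$ implies $G_B\in\Omega$.

The semigroup on $\mathbb R^{d\times N}$ is the tensor product of the semigroups on the columns inside and outside $B$, and the latter is a contraction. By (10), the operator $\mathbf 1_{\{G_B\in\Omega\}}P_t$ has norm at most $2e^{-c_1M^2}$, for an absolute constant $c_1>0$.

Put $m=c_1M^2/(4L)$. Condition on the seed, and define
$$E_B=\{G:|B\setminus\widehat B(G)|\le m\},\qquad E_B'=\{G:\widehat B(G)=B,\ G_B\in\Omega\}.$$
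We have $E_B'\subseteq E_B$. Each $G$ lies in at most $N^{2m}$ of the sets $E_B$, so $\sum_B\mathbb P(E_B)\le N^{2m}$. The probability that the run on $G^t$ selects a matrix in $\Omega$ while changing at most $m$ indices is
$$\sum_B\langle\mathbf 1_{E_B'},P_t\mathbf 1_{E_B}\rangle\le2e^{-c_1M^2}\sum_B\sqrt{\mathbb P(E_B')\,\mathbb P(E_B)}\le2e^{-c_1M^2/2}.$$
Now average over the seed. By Markov's inequality, more than $m$ indices change with probability at most $\Delta(t)/m$. Since $G^t$ has the law of $G$, (11) follows. For the last assertion, take $M=x(KL+\sqrt{\ell L})$. ∎

## 5. THE SIZE OF THE GAP

It remains to show that the order $(\log N)/d$ is attained, and to compare it with $\sigma^*$. In this section, "with high probability" means with probability tending to one as $d\to\infty$.

### 5.1. The value reached by Algorithm 1

**Theorem 3** *With high probability, Algorithm 1 returns $\widehat B$ with $\sigma(\widehat B)\ge c(\log N)/d$.*

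*Proof.* Extend the input to an infinite stream. For large $d$, each scanned point is accepted with conditional probability at least $\mathbb P(|\mathcal N(0,1)|\ge4\sqrt m)\ge e^{-9m}\ge N^{-1/2}$. At least $N/2$ of the original points are available, so with high probability the scan ends among them.

Partition the triangular QR factor of the accepted matrix, with diagonal blocks of sizes $d-m$ and $m$, as
$$R=\begin{bmatrix}R_{11}&R_{12}\\0&R_{22}\end{bmatrix}.$$
Acceptance depends only on the component orthogonal to the current span. Hence the entries above the diagonal in the last $m$ columns are independent standard Gaussians, independent of $R_{11}$.

The strictly upper part of $R_{22}$ has expected norm at most $2\sqrt m$, by Jensen's inequality and the bound for a full Gaussian matrix. By Gaussian concentration, its norm is at most $3\sqrt m$ with high probability. The diagonal entries are at least $4\sqrt m$, so $\|R_{22}^{-1}\|\le m^{-1/2}$.

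The block $R_{11}$ has the singular values of a $d\times(d-m)$ Gaussian matrix. By [17, Proposition 10.4], for $m\ge4$ and with probability at least $1-5\cdot2^{-m}$,
$$\|R_{11}^{-1}\|\le6\sqrt d/m,\qquad \|R_{11}^{-1}\|_F\le7\sqrt{d/m}.$$
For fixed $Z$, we have $\mathbb E\|ZR_{12}\|\le\|Z\|_F+\sqrt m\|Z\|$ [17, Proposition 10.1]. Concentration then gives $\|R_{11}^{-1}R_{12}\|\le19\sqrt{d/m}$ with high probability. Therefore
$$\|R^{-1}\|\le\|R_{11}^{-1}\|+(1+\|R_{11}^{-1}R_{12}\|)\|R_{22}^{-1}\|\le26\sqrt d/m.$$
Normalizing the columns and using (2), we obtain $\sigma(\widehat B)\ge m/(52d)$. ∎

### 5.2. The value of the best submatrix

The benchmark follows from a second moment computation. The change of variables is a spherical version of the shift used for the smallest Wishart eigenvalue [18].

**Proposition 1** *If $N\ge d^2$ and $\log N=o(d)$, then $d\,(\sigma^*)^2/\log(N/d)\to2$ in probability.*

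*Proof.* The Gram matrix $H$ of $k\le d$ independent uniform unit vectors has density proportional to $(\det H)^{(d-k-1)/2}$ on the positive definite matrices with unit diagonal [19, Section 5.1]. Fix $\tau>0$, and put $\lambda=1-e^{-\tau}$ and $H'=(H-\lambda I)/(1-\lambda)$. The image of this law under $H\mapsto\lambda I+(1-\lambda)H$ has likelihood ratio
$$W_k(H)=e^{\tau\binom k2}\Big(\frac{\det H'}{\det H}\Big)^{(d-k-1)/2}\mathbf 1\{H\succ\lambda I\}.$$
On its support, $\det H'\le\det H\le1$, by concavity of $\log\det$ and Hadamard's inequality. Thus $W_k\le e^{\tau\binom k2}$ for $k<d$, while $W_d\ge e^{\tau\binom d2}$ on its support.

Since $\mathbb EW_d=1$, a union bound gives $\mathbb P((\sigma^*)^2>\lambda)\le(eN/d)^de^{-\tau\binom d2}$. This proves the upper bound.

For the lower bound, fix $0<\varepsilon<1$. Form $d$ disjoint groups of $n=\lfloor N/d\rfloor\ge d$ points, and set $\tau=2(1-\varepsilon)(\log n)/d$, which tends to zero. Let $Z$ be the average of $W_d\mathbf 1\{W_d\le n^{(1-\varepsilon/2)d}\}$ over the $n^d$ ways of taking one point from each group.

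Under the image law, $H'$ has the original law and $W_d\le n^{(1-\varepsilon)d}(\det H')^{-1/2}$. Here $\det H'$ is a product of $\mathrm{Beta}(\frac j2,\frac{d-j}2)$ variables for $1\le j<d$, so
$$\mathbb E[-\log\det H']\le\sum_{j<d}\big(\log(d/j)+2/j\big)\le3d.$$
Markov's inequality gives $\mathbb EZ\ge1-3/(\varepsilon\log n)$.

Two selections that share $k<d$ points are independent given those points. By rotation invariance, the conditional mean of each $W_d$ is $W_k$. Their product therefore has mean at most $\mathbb EW_k^2\le e^{\tau\binom k2}$, and
$$\mathbb EZ^2\le1+n^{-\varepsilon d/2}+\sum_{k=2}^{d-1}\binom dk n^{-k}\big(e^{\tau\binom k2}-1\big).$$
Using $e^x-1\le xe^x$ and $n\ge d$, the $k$-th term is at most $\tau k^2\big[(e/k)\,d^{(1-\varepsilon)k/d}\big]^k$. The bracket is at most $e^2/k$ for $k\le d/\log d$, and at most $e\,d^{-\varepsilon}\log d$ otherwise. The sum is thus $O(\tau)$. Hence $Z>0$ with high probability, which implies $(\sigma^*)^2>\lambda=(1+o(1))\tau$. ∎

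### 5.3. Consequences for the recovery condition

Consider a fixed number of $d$-dimensional subspaces, each with $N$ independent uniform unit vectors, where $d^2\le N\le e^{o(d)}$. Let $\mu=\max_{i\ne j}\cos(\theta_{ij})$ and fix $\varepsilon>0$. Throughout the range
$$C\,\frac{\log N}{d^{3/2}}\le\mu\le(1-\varepsilon)\frac{\sqrt{2\log(N/d)}}{d},$$
condition (1) holds with high probability, by Proposition 1. Yet, by Theorem 1, any pivoting algorithm fails with high probability to produce a submatrix that certifies it. By Theorem 3, the left endpoint has the correct order.

Theorem 2 describes how any other method would have to behave. To come within a constant factor of $\sigma^*$ with constant probability, it must replace a constant fraction of its indices, on average, under noise of vanishing variance $O(\sqrt{(\log N)/d})$. For the polynomial methods of Section 2 with rounding error $\ell=o(d)$, this requires degree at least of order $\sqrt{d/\log N}$.

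These results concern the certificate in (1). SSC itself does not compute it, and succeeds under weaker conditions [20]. We have not proved hardness for all polynomial-time algorithms. In particular, exchange and backward elimination methods are covered only to the extent that they are stable.
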